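\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[A short proof of Poincar\'e inequalities for compact PJMP]{A short proof of Poincar\'e type inequalities for compact degenerate pure jump Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hodara and Papageorgiou proved a Poincar\'e type inequality for the semigroup of a finite network of spiking neurons with bounded membrane potentials. We prove it in a few lines, using only a bound on the total spiking rate. The quadratic coefficient becomes linear in time, and the terms involving neighbouring configurations disappear. When the intensity is also bounded below by a positive constant, we deduce a Poincar\'e inequality for the semigroup that is uniform in time and in the initial configuration, as well as one for the invariant measure.
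\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a short proof of the main theorem of Hodara and Papageorgiou \cite{H-P1}. That theorem concerns a pure jump Markov process (PJMP) modelled on the neural networks of Galves and L\"ocherbach \cite{G-L}. It states that, from every initial configuration $x$,
\begin{equation}\label{HP1}
\Var_{\E^x}(f(X_t))\leq \alpha(t)\int_0^tP_s\Gamma(f,f)(x)\,ds+\beta\sum_{i=1}^N\int_0^tP_s\Gamma(f,f)(\Delta_i(x))\,ds,
\end{equation}
where the second order polynomial $\alpha$ and the constant $\beta$ do not depend on $f$. The notation is explained in subsections \ref{model} and \ref{ineq}. We show that one can take
\[
\alpha(t)=4(1+Mt),\qquad \beta=0,
\]
where $M$ bounds the total spiking rate. The whole proof, given in section \ref{general}, consists of one use of $2uv\le u^2/w+wv^2$ and one differentiation.

We then use the same estimate, together with a positive lower bound on the intensity, to recover the other two theorems of \cite{H-P1}. We begin with a few words on what the process represents.

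\subsection{the neuroscience framework}
The state of a neuron is its membrane potential, which determines how often it emits a spike. A spike sends the emitting neuron back to the resting value $0$ and raises the potentials of the neurons connected to it. The jumps are called degenerate because the reset erases the previous value of the potential. In the version studied in \cite{H-P1} there are finitely many neurons, the potentials are capped, and nothing moves between spikes. For a related model with a drift between spikes see \cite{D-O}.

\subsection{the model}\label{model}
Fix $N>1$, $m>0$, weights $W_{i\to j}\geq0$ and a measurable intensity $\phi:\R_+\to\R_+$. The process $X_t=(X^1_t,\dots,X^N_t)$ takes values in $D=[0,m]^N$. In configuration $x$, neuron $i$ spikes at rate $\phi(x^i)$, and the network then moves to $\Delta_i(x)$, where\footnote{In the arXiv version of \cite{H-P1} the threshold is printed with $x^i$ in place of $x^j$. We use the form that keeps the process in $D$, as is intended there and as is written in \cite[(1.3)]{P}.}
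\begin{equation}\label{delta}
(\Delta_i(x))^j=
\begin{cases}
x^j+W_{i\to j} & \text{if } j\neq i \text{ and } x^j+W_{i\to j}\leq m,\\
x^j & \text{if } j\neq i \text{ and } x^j+W_{i\to j}> m,\\
0 & \text{if } j=i.
\end{cases}
\end{equation}
Thus the generator is
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\,[f(\Delta_i(x))-f(x)].
\end{equation}
As in the proofs of \cite{H-P1}, the total rate is taken to be bounded (but see Remark \ref{finite}):
\begin{equation}\label{M}
M:=\sup_{x\in D}\sum_{i=1}^N\phi(x^i)<\infty .
\end{equation}
For the second and third theorems we also need the following hypothesis of \cite{H-P1}:
\begin{equation}\label{low}
\phi\geq\delta\quad\text{for some constant }\delta>0.
\end{equation}
The remaining hypothesis of that paper, $\phi(r)>cr$, is never used here.

\subsection{Poincar\'e type inequalities}\label{ineq}
Throughout, $f$ is a bounded measurable function on $D$, and $P_tf(x)=\E^xf(X_t)$. By \eqref{M} the operator $\Ge$ is bounded, so $P_t=e^{t\Ge}$ and $\frac{d}{dt}P_t=P_t\Ge$. The carr\'e du champ is
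\[
\Gamma(f,f)(x)=\tfrac12\big(\Ge f^2-2f\Ge f\big)(x)=\frac12\sum_{i=1}^N\phi(x^i)\,[f(\Delta_i(x))-f(x)]^2 .
\]
For a probability measure $\nu$ we write $\nu(f)=\int f\,d\nu$ and $\Var_\nu(f)=\nu(f^2)-\nu(f)^2$, and $\Var_{\E^x}$ is the variance for the process started at $x$. A Poincar\'e inequality for $\nu$ bounds $\Var_\nu(f)$ by a constant multiple of $\nu(\Gamma(f,f))$.

For the law of $X_t$, the usual route to such an inequality is the identity
\[
P_tf^2-(P_tf)^2=2\int_0^tP_s\Gamma(P_{t-s}f,P_{t-s}f)\,ds,
\]
followed by a comparison of $\Gamma(P_uf,P_uf)$ with $P_u\Gamma(f,f)$; see \cite{A-L}, \cite{B-G-L} and, recently, \cite{P-S}. This requires comparing the processes started at $x$ and at $\Delta_i(x)$, which is delicate because the dynamics is not translation invariant. In \cite{H-P1} the comparison takes three lemmas, based on estimates for ratios of transition probabilities, with separate treatments of small and large times. The later papers \cite{H-P2}, on unbounded potentials, and \cite{P}, on a modified log-Sobolev inequality, follow the same route.

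We avoid the comparison altogether. A variance is at most the mean square distance to any constant, and we choose the constant $f(x)$. What remains is a second moment estimate for a single process. Such estimates, by Gronwall's argument or by Dynkin's martingale, are classical (see for instance \cite[Section 8]{D-N} for the martingale bounds), and we claim no novelty for the technique. The point is that it suffices for \eqref{HP1}.

\begin{theorem}\label{main}
Consider the PJMP \eqref{delta}--\eqref{gen} under \eqref{M}. For every $x\in D$ and $t\geq0$,
\[
\Var_{\E^x}(f(X_t))\leq \E^x\big[(f(X_t)-f(x))^2\big]\leq 4(1+Mt)\int_0^tP_s\Gamma(f,f)(x)\,ds .
\]
\end{theorem}

Since $\Gamma(f,f)\geq 0$ and $4(1+Mt)\leq 6+2M^2t^2$, this contains \eqref{HP1}, which is \cite[Theorem 1.1]{H-P1}. It also gives \cite[Corollary 1.2]{H-P1} with no restriction on $t$.

The second result of that paper, \cite[Theorem 1.3]{H-P1}, is the bound
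\begin{equation}\label{HP2}
\Var_{\E^x}(f(X_t))\leq\gamma(t)P_t\Gamma(f,f)(x)+2\int_0^tP_s\Gamma(f,f)(x)\,ds,
\end{equation}
for large $t$ and for $x$ in the support of the invariant measure, with $\gamma$ a third order polynomial. To state our version, set
\begin{equation}\label{const}
\tau=\frac1M,\qquad \eta=\frac{1}{e\,N!}\Big(\frac{\delta}{M}\Big)^N,\qquad C=\frac{32}{\eta}.
\end{equation}

\begin{theorem}\label{uniform}
Consider the PJMP \eqref{delta}--\eqref{gen} under \eqref{M} and \eqref{low}. For every $x\in D$ and $t\geq0$,
\[
\Var_{\E^x}(f(X_t))\leq C\int_{(t-\tau)_+}^tP_s\Gamma(f,f)(x)\,ds\leq eC\min\{t,\tau\}\,P_t\Gamma(f,f)(x).
\]
\end{theorem}

So \eqref{HP2} holds for all times and all initial configurations, with a constant $\gamma$ and without the integral term. This also covers \cite[Corollary 1.4]{H-P1}. The first inequality shows moreover that $\alpha$ in \eqref{HP1} can be taken constant, at the price of a constant that grows rapidly with $N$.

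Finally, we obtain \cite[Theorem 1.5]{H-P1}, which was proved there by the path method of \cite{SC}. Our constant does not involve the smallest atom of the invariant measure.

\begin{theorem}\label{invariant}
Consider the PJMP \eqref{delta}--\eqref{gen} under \eqref{M} and \eqref{low}, and let $\pi$ be its invariant probability measure. Then
\[
\Var_\pi(f)\leq C\tau\,\pi(\Gamma(f,f)).
\]
\end{theorem}

\section{proof of the Poincar\'e type inequality for general initial configurations}\label{general}

\subsection{Technical result}
We need a single pointwise bound.

\begin{Lemma}\label{point}
Assume \eqref{M}. For every function $g$ on $D$ and every number $w\geq1$,
\[
\Ge (g^2)\leq \frac{M}{w}\,g^2+4w\,\Gamma(g,g).
\]
\end{Lemma}

\begin{proof}
For real $a$ and $b$,
\[
b^2-a^2=2a(b-a)+(b-a)^2\leq\frac{a^2}{w}+(w+1)(b-a)^2\leq\frac{a^2}{w}+2w(b-a)^2 .
\]
Take $a=g(y)$ and $b=g(\Delta_i(y))$, multiply by $\phi(y^i)$ and sum over $i$.
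\end{proof}

\subsection{proof of Theorem \ref{main}}
Fix $x$ and put $g=f-f(x)$, so that $g(x)=0$ and $\Gamma(g,g)=\Gamma(f,f)$. By Lemma \ref{point} with $w=1+Ms$,
\[
\frac{d}{ds}\,\frac{P_s(g^2)(x)}{1+Ms}=\frac1w\,P_s\Big(\Ge (g^2)-\frac Mw\,g^2\Big)(x)\leq 4P_s\Gamma(f,f)(x).
\]
The differentiated quantity vanishes at $s=0$. Integrating over $[0,t]$ therefore gives
\[
\Var_{\E^x}(f(X_t))\leq P_t(g^2)(x)\leq4(1+Mt)\int_0^tP_s\Gamma(f,f)(x)\,ds. \tag*{\qed}
\]

\medskip

The next two remarks are not needed for the proofs.

\begin{remark}
The argument applies to any jump process with total rate at most $M$. In that generality the coefficient is optimal up to a factor $2$, for every $t$. Indeed, let a chain on $\mathbb Z$ start at $0$, jump to each of $\pm1$ at rate $M/2$, and afterwards step away from $0$ at rate $M$. For $f(n)=n$, which can be approximated by its truncations, $\Gamma(f,f)\equiv M/2$ and
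\[
\Var_{\E^0}(f(X_t))=Mt+M^2t^2=2(1+Mt)\int_0^tP_s\Gamma(f,f)(0)\,ds .
\]
\end{remark}

\begin{remark}\label{finite}
The set $D_x$ of configurations reachable from $x$ is finite. Indeed, the $j$th coordinate of such a configuration is at most $m$, and it equals $0$ or $x^j$ plus a combination of the weights with nonnegative integer coefficients. The proofs of Theorems \ref{main} and \ref{uniform} can be carried out on $D_x$ in place of $D$. Hence both theorems hold for arbitrary $f$, and even without \eqref{M}, provided $M$ is replaced by the largest total rate on $D_x$.
\end{remark}

\section{proof of the Poincar\'e inequality uniform in time}

\subsection{Technical results}
We now assume \eqref{low} as well, and we make use of the resets. Letting the neurons spike one after another is a known way of erasing the initial configuration; compare \cite{D-O} and the proof of \cite[Lemma 2.2]{H-P2}.

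\begin{Lemma}\label{reset}
There is a configuration $x_*\in D$ such that $\mathbb P^y(X_\tau=x_*)\geq\eta$ for every $y\in D$.
\end{Lemma}

\begin{proof}
By \eqref{delta}, the coordinate $(\Delta_i(y))^j$ depends on $y$ only through $y^j$, and it is $0$ when $i=j$. Hence $\Delta_N\circ\dots\circ\Delta_1$ is a constant map. Call its value $x_*$.

Consider the event that the spikes in $[0,\tau]$ are exactly those of neurons $1,\dots,N$, once each and in this order. On this event $X_\tau=x_*$. Its probability is an integral over the spike times $0<s_1<\dots<s_N<\tau$. The integrand is the product of $N$ rates, each at least $\delta$, and of survival factors whose product is at least $e^{-M\tau}$. The probability is therefore at least $\delta^Ne^{-M\tau}\tau^N/N!=\eta$.
\end{proof}

This allows us to replace the centre $f(y)$ of Theorem \ref{main} by one that does not depend on the starting point.

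\begin{Lemma}\label{centre}
Let $h=(f-f(x_*))^2$. For every $y\in D$,
\[
P_\tau h(y)\leq C\int_0^\tau P_s\Gamma(f,f)(y)\,ds .
\]
\end{Lemma}

\begin{proof}
Let $V=\E^y[(f(X_\tau)-f(y))^2]$. Keeping only the event $\{X_\tau=x_*\}$, Lemma \ref{reset} gives $V\geq\eta\,h(y)$. Since $\eta\leq1$,
\[
P_\tau h(y)\leq 2V+2h(y)\leq\frac{4V}{\eta}.
\]
As $M\tau=1$, Theorem \ref{main} gives $V\leq8\int_0^\tau P_s\Gamma(f,f)(y)\,ds$.
\end{proof}

\subsection{proof of Theorem \ref{uniform}}
If $t\leq\tau$, the first inequality follows from Theorem \ref{main}, because $4(1+Mt)\leq8\leq C$. If $t>\tau$, we apply $P_{t-\tau}$ to Lemma \ref{centre} and obtain
\[
\Var_{\E^x}(f(X_t))\leq P_th(x)=P_{t-\tau}P_\tau h(x)\leq C\int_{t-\tau}^tP_s\Gamma(f,f)(x)\,ds .
\]

For the second inequality we use, as in \cite[Lemma 2.1]{P}, the event that no neuron spikes. Over a time $u\leq\tau$ this event has probability at least $e^{-Mu}\geq e^{-1}$, so $P_u\Gamma(f,f)\geq e^{-1}\Gamma(f,f)$. Thus, for $(t-\tau)_+\leq s\leq t$,
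\[
P_s\Gamma(f,f)(x)\leq e\,P_sP_{t-s}\Gamma(f,f)(x)=e\,P_t\Gamma(f,f)(x).
\]
It remains to integrate in $s$ over this interval, whose length is $\min\{t,\tau\}$. \qed

\section{proof of the Poincar\'e inequality for the invariant measure}

Lemma \ref{reset} is Doeblin's condition, so there is exactly one invariant probability measure $\pi$. To prove Theorem \ref{invariant}, we integrate Lemma \ref{centre} against $\pi$ and use $\pi P_s=\pi$ on both sides:
\[
\Var_\pi(f)\leq\pi(h)=\pi(P_\tau h)\leq C\int_0^\tau\pi\big(P_s\Gamma(f,f)\big)\,ds=C\tau\,\pi(\Gamma(f,f)). \tag*{\qed}
\]

\end{document}
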